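# Scorelets Aren't Always the Bottleneck: Sharp Memorization Times for Kernel Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized diffusion models eventually fit the score of their training set, and early stopping works because they do so slowly. For kernel methods, Favero, Sclocchi and Wyart explained the delay by a Rayleigh quotient. It suggests a memorization time of at least $P/\sigma^\nu$ for $P$ training points, noise level $\sigma$ and kernel regularity $\nu$. We determine the time itself. For rough kernels ($\nu<2$), the whole training curve converges to a universal function of $\tau\sigma^\nu/P$, so the law is exact, constant included. This holds for any fixed set of distinct points, and for growing random datasets in dimension $d$ if and only if $P\sigma^d\to0$. For smooth kernels ($\nu=2$) in fixed dimension, the linear law is false, and we find the true exponent for Matérn kernels. For high-dimensional Gaussian data and polynomial sample sizes, we obtain the exact curve for all noise levels from the scale of the data down to zero. Its rate is the sum of a local and a collective term, and the second dominates unless the noise is polynomially small in $d$.

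## 1 Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020) generate data by following a learned *score function*. Their training loss is minimized by the score of the noised training set, and a model that reaches this minimizer can only replay its examples. Favero et al. (2025) and Bonnaire et al. (2025) observed that getting there is slow. The memorization time $\tau_{\rm mem}$ grows roughly in proportion to the number $P$ of training points, which leaves room for early stopping.

Favero et al. account for this law with kernel regression. For a fixed dataset and a kernel of local regularity $\nu$, they prove that certain localized test functions, the *scorelets*, have Rayleigh quotient asymptotic to $C\sigma^\nu/P$ as the noise $\sigma$ vanishes. They infer $\tau_{\rm mem}\gtrsim P/\sigma^\nu$, and their experiments suggest that this is tight.

Their proposition leaves three gaps. A Rayleigh quotient is an average of eigenvalues, so it gives no upper bound on the time. The dataset is frozen before the limit is taken, so training points never interact. Finally, the dimension is fixed. Later exact analyses (Latourelle-Vigeant et al., 2026; Urfin et al., 2026) treat smooth inner-product kernels in high dimension, where the exponent $\nu$ plays no role.

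Here we follow the entire gradient flow and let $P$, $\sigma$ and $d$ vary together. We obtain three results.

- For rough kernels, we prove that $\tau_{\rm mem}$ is asymptotic to a constant times $P/\sigma^\nu$. We identify the constant, the limiting loss curve, and the shape of the learned score near the training points. We also find the exact range of $P$ in which this description holds (Theorem 1).
- For smooth kernels, we prove that $\sigma^2\tau_{\rm mem}/P\to\infty$. For Matérn kernels of smoothness $\beta/2>1$, we give matching bounds of order $P^{1+(\beta-2)/d}/\sigma^2$ (Theorem 2).
- In high dimension, we prove that the loss decays as a single exponential. Its rate is the scorelet rate plus an explicit collective rate (Theorem 3).

The scorelet time can therefore be correct, much too short, or much too long, and we identify a regime for each.

## 2 Kernel Diffusion Models and the Score Function

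**Training dynamics.** Let $x_1,\dots,x_P\in\mathbb R^d$, let $p_\sigma=P^{-1}\sum_i\mathcal N(x_i,\sigma^2I_d)$, and let $g_\sigma=\nabla\log p_\sigma$ be the empirical score. Write $T_K$ for the integral operator of a kernel $K$ on $L^2(p_\sigma)$. As in Favero et al., each coordinate of the model follows
$$\partial_\tau\hat g_\tau=T_K(g_\sigma-\hat g_\tau),\qquad \hat g_0=0.$$
With $z$ a standard Gaussian vector, the normalized training loss is
$$\mathcal L(\tau)=\frac1{Pd}\sum_{i=1}^P\mathbb E_z\big|z+\sigma\hat g_\tau(x_i+\sigma z)\big|^2=\mathcal L_{\min}+\frac{\sigma^2}{d}\|\hat g_\tau-g_\sigma\|^2_{L^2(p_\sigma)}.$$
It decreases from $\mathcal L(0)=1$. The floor $\mathcal L_{\min}$ tends to zero in each regime that we solve, so $\mathcal L$ is asymptotically the relative squared error on the empirical score. For $\varepsilon\in(0,1)$, define
$$\tau_{\rm mem}(\varepsilon)=\inf\{\tau:\mathcal L(\tau)\le\varepsilon\}.$$
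As in the theory of Favero et al., memorization means fitting the empirical score at a given noise level.

**Kernels.** Throughout, $K(u,u')=\kappa(|u-u'|)$ is positive definite, and
$$\kappa(0)-\kappa(r)\sim C_Kr^\nu\quad(r\to0),\qquad C_K>0,\quad 0<\nu\le2.\tag{1}$$
We call $K$ a *scale mixture* if $\kappa(r)=\int e^{-tr^2/2}\rho(dt)$ for a finite measure $\rho$ on $[0,\infty)$. These are exactly the continuous profiles that are positive definite in every dimension (Schoenberg, 1938). Put $\bar\rho(\theta)=\rho([\theta,\infty))$.

The Gaussian kernel corresponds to a point mass. The Matérn kernel of smoothness $\beta/2$ has $\rho(dt)\propto t^{-1-\beta/2}e^{-c/t}dt$, so that $\bar\rho(\theta)\asymp\theta^{-\beta/2}$ for large $\theta$. The case $\beta=1$ is the Laplace kernel, which shares the exponent $\nu=1$ with the ReLU neural tangent kernel.

## 3 Theoretical Analysis: Three Ways to Fit the Empirical Score

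### 3.1 Rough kernels: each point is learned on its own

**The limiting curve.** Let $z,z'$ be independent standard Gaussian vectors. Consider odd vector fields $r$ with norm $\|r\|^2=d^{-1}\mathbb E|r(z)|^2$, and put $y(z)=z$. For $\nu<2$, define
$$(Ar)(z)=-\mathbb E_{z'}\big[|z-z'|^\nu r(z')\big],\qquad F_{d,\nu}(s)=\|e^{-sA}y\|^2.$$
The operator $A$ is compact, positive and injective (Appendix B). Hence $F_{d,\nu}$ decreases continuously and strictly from $1$ to $0$. It depends only on $d$ and $\nu$.

**Theorem 1.** *Fix $d$ and $\nu<2$, and let $\sigma\to0$. Assume one of the following.*

*(a) $d\ge2$, and $x_1,\dots,x_P$ are fixed and distinct.*

*(b) $K$ is a scale mixture, the $x_i$ are i.i.d. from a bounded density $q$ with finite Fisher information $\mathcal I=\int|\nabla q|^2/q$, and $P\sigma^d\to0$.*

*Then, with convergence in probability in case (b),*
$$\sup_{\tau\ge0}\Big|\mathcal L(\tau)-F_{d,\nu}\Big(\frac{C_K\sigma^\nu\tau}{P}\Big)\Big|\to0,\qquad \frac{C_K\sigma^\nu}{P}\,\tau_{\rm mem}(\varepsilon)\to F_{d,\nu}^{-1}(\varepsilon).\tag{2}$$
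*For each $s>0$, the score learned at time $\tau=sP/(C_K\sigma^\nu)$ satisfies*
$$\frac1P\sum_i\big\|\sigma\hat g_\tau(x_i+\sigma\,\cdot)+(1-e^{-sA})y\big\|^2\to0.$$
*Under the other hypotheses of (b), the condition $P\sigma^d\to0$ is necessary for (2).*

Case (a) is the setting of Favero et al. Their Rayleigh quotient, with the cutoff removed, determines the initial slope of the curve in (2). The theorem gives the rest of the curve. It also proves, for these kernels, the collapse of training curves against $\tau/P$ seen in their experiments.

**Reduction to one point.** Case (b) rests on a comparison that involves no limit.

**Proposition (informal; see Proposition 4).** *Kernel ridge regression on $P$ random points with ridge $\lambda/P$ leaves the same residual as regression on one point with ridge $\lambda$, up to an error that is explicit in $d,P,\sigma$ and $\lambda$.*

The difficulty is that the scorelets of different points could add up coherently and be learned faster together. We correct each scorelet by a multiple of $\nabla\log q$ at its center. By Stein's identity, the corrected scorelets are exactly uncorrelated, however many there are.

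### 3.2 Smooth kernels: neighbors slow each other down

For $\nu=2$, the Rayleigh quotient of a scorelet comes from long wavelengths. But the model must also stay close to zero at the neighboring training points. It can therefore produce a steep slope only by using wavelengths below the spacing $P^{-1/d}$, to which a smooth kernel gives little weight.

**Theorem 2.** *Fix $d$, $\varepsilon\in(0,1)$ and a scale mixture with $\nu=2$. Let the $x_i$ be i.i.d. from a bounded density, with $P\to\infty$ and $P\sigma^d\to0$.*

*(a) $\sigma^2\tau_{\rm mem}(\varepsilon)/P\to\infty$ in probability. For the Gaussian kernel, the same holds with any power of $P$ in the denominator.*

*(b) If $\bar\rho(\theta)\asymp\theta^{-\beta/2}$ as $\theta\to\infty$, with $\beta>2$, then*
$$\tau_{\rm mem}(\varepsilon)\asymp\frac{P^{1+(\beta-2)/d}}{\sigma^2},$$
*meaning that the ratio of the two sides and its inverse are bounded in probability.*

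All these kernels have scorelet quotients of the same order, $\sigma^2/P$. The leading term in (1) therefore does not determine their memorization time.

### 3.3 High dimension: a collective route

Near $x_i$, the empirical score is $-(u-x_i)/\sigma^2$. The slope is common to all points and only the offset changes. A model can thus learn one global linear field and add a bump that supplies the offset at each point. Latourelle-Vigeant et al. (2026) found this mechanism for $P\asymp d$. The next theorem describes exactly how it competes with the scorelets.

Let $v=d\sigma^2$. For an integer $k\ge1$, put
$$\Lambda_{\rm loc}=\nu C_K(2d)^{\nu/2-1}\sigma^\nu,\qquad \Lambda_{\rm col}=v\,\alpha_k(v),\qquad \alpha_k(v)=\sum_{\ell>k}\int\frac{t^\ell}{\ell!}e^{-(1+v)t}\rho(dt).$$

**Theorem 3.** *Fix a scale mixture satisfying (1), an integer $k\ge1$ and $\delta>0$. Let the $x_i$ be i.i.d. $\mathcal N(0,I_d/d)$. Let $d\to\infty$ with $d^{k+\delta}\le P\le d^{k+1-\delta}$, and let $\sigma>0$ be any sequence for which $v$ is bounded above. Then, in probability,*
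$$\sup_{\tau\ge d\log d}\left|\mathcal L(\tau)-\frac1{1+v}\exp\Big(-\frac{2(\Lambda_{\rm loc}+\Lambda_{\rm col})\,\tau}{(1+v)P}\Big)\right|\to0.$$

**The plateau and the crossover.** The value $1/(1+v)$ is the population loss of the population score. Training stays on this plateau until a time of order
$$\frac{P}{d^{\nu/2-1}\sigma^\nu+d\sigma^2}.$$
The first term in the denominator comes from the scorelets, and $\Lambda_{\rm col}/\Lambda_{\rm loc}\asymp d\,v^{1-\nu/2}$. For the Laplace kernel, the scorelets set the time only when $\sigma\lesssim d^{-3/2}$. For smooth kernels, the scorelet time is too long by a factor of order $d$.

## 4 Related work

**Training time and memorization.** The closest work is Favero et al. (2025), from which we take the model, the expansion (1) and the idea of a local odd problem around each point. Bonnaire et al. (2025) obtain a time linear in $P$ from the spectrum of a random-feature model. Farghly et al. (2025, 2026) study algorithmic stability and the effect of early stopping on the test loss.

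**High-dimensional kernel dynamics.** Latourelle-Vigeant et al. (2026) derive exact train and test curves for inner-product kernels when $P\asymp d$. Their data are more general than those of Theorem 3, and they also analyze the sampler. Urfin et al. (2026) describe the Gram spectrum for a bounded number of noise draws per point, at linear and polynomial sample sizes.

The collective mechanism and its linear dependence on $P$ are due to these works. For $k=1$, the rate $\Lambda_{\rm col}/(1+v)$ has the form of the memorization eigenvalue of Urfin et al. Theorem 3 adds a proof of the full loss curve at polynomial sample sizes that covers rough kernels and is uniform as the noise vanishes. This uniformity is what reveals the second rate.

**Tools.** Barthelmé and Usevich (2021) show how powers of the distance govern kernel matrices on a single shrinking cluster. Theorem 2 is related to the screening effect in kriging (Stein, 2002), and its proof uses local polynomial reproduction (Wendland, 2005). Our correction of the scorelets uses the identity behind kernel Stein discrepancies (Liu et al., 2016). The split between low and high polynomial degrees in Theorem 3 follows Ghorbani et al. (2021).

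## 5 Conclusion

The time needed to fit the empirical score depends on whether training points are learned independently, obstruct one another, or cooperate.

| Regime | Memorization time | Relative to the scorelet time |
|---|---|---|
| Fixed $d$, $\nu<2$ | $\sim F_{d,\nu}^{-1}(\varepsilon)\,P/(C_K\sigma^\nu)$ | same order |
| Fixed $d$, Matérn with $\beta>2$ | $\asymp P^{1+(\beta-2)/d}/\sigma^2$ | longer |
| Large $d$, Gaussian data | $\asymp P/(d^{\nu/2-1}\sigma^\nu+d\sigma^2)$ | shorter if $d\,v^{1-\nu/2}\to\infty$ |

These results concern isotropic kernels trained at one noise level. They do not cover feature learning, or neural tangent kernels on $\mathbb R^d$, which are not translation invariant. Nor do they locate the time at which a sampler starts to output copies, which can be much later (Latourelle-Vigeant et al., 2026).

## Appendix A. Variational analysis of the gradient flow

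Our exact limits are proved in the same way. We bound the value of a ridge problem from above with a trial field and from below with a trial residual. When the bounds agree for every ridge, they determine the gradient flow.

**Setting.** For families $r=(r_1,\dots,r_P)$ of vector fields, put
$$\langle r,r'\rangle=\frac1{Pd}\sum_i\mathbb E\,[r_i(z)\cdot r_i'(z)].$$
We identify a single field with the family of its $P$ copies, so $\|y\|=1$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_u=K(u,\cdot)$. For $f\in\mathcal H^d$, put $\|f\|_K^2=d^{-1}\sum_a\|f_a\|_{\mathcal H}^2$. If $K'$, $K''$ and $K-K'-K''$ are positive definite, then (Aronszajn, 1950)
$$\|f'+f''\|_K^2\le\|f'\|_{K'}^2+\|f''\|_{K''}^2.\tag{3}$$

Define $(Sf)_i(z)=f(x_i+\sigma z)$ and $G=PSS^*$. Explicitly,
$$(Gr)_i(z)=\sum_j\mathbb E_{z'}\big[K(x_i+\sigma z,x_j+\sigma z')\,r_j(z')\big].$$
The term $j=i$ is the one-point operator $(Br)(z)=\mathbb E_{z'}[\kappa(\sigma|z-z'|)r(z')]$. It preserves odd fields, and we restrict it to them.

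**Gradient flow.** Put $f_\tau=-\sigma\hat g_\tau$. For a uniform index $i$, the vector $-\sigma g_\sigma(u)$ is the conditional mean of $z$ given $x_i+\sigma z=u$. Thus $\partial_\tau f_\tau=S^*(y-Sf_\tau)$. The spectral theorem and the inequality $(1-e^{-x})^2\le x$ give
$$y-Sf_\tau=e^{-\tau G/P}y,\qquad \mathcal L(\tau)=\|y-Sf_\tau\|^2,\qquad \|Sf_\tau\|\le1,\qquad \|f_\tau\|_K^2\le\tau.\tag{4}$$

**Ridge duality.** Let $\Psi_\lambda(x)=\lambda/(\lambda+x)$ and $V(\lambda)=\langle y,\Psi_\lambda(G)y\rangle\in[0,1]$. Completing the square gives
$$V(\lambda)=\min_f\Big\{\|y-Sf\|^2+\frac\lambda P\|f\|_K^2\Big\}.\tag{5}$$
It also gives, for every $r$,
$$\|r-\Psi_\lambda(G)y\|^2\le V(\lambda)-D(r),\qquad D(r):=2\langle r,y\rangle-\|r\|^2-\lambda^{-1}\langle r,Gr\rangle.\tag{6}$$
Write $V_1$ and $D_1$ for the same quantities with $B$ in place of $G$. The maximum of $D_1$ is $V_1$, attained at $\Psi_\lambda(B)y$.

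Since $e^{-2x}\le1/(1+2x)$, we have $\mathcal L(\tau)\le V(P/(2\tau))$. Hence, for every $f$,
$$\mathcal L(\tau)\le\|y-Sf\|^2+\|f\|_K^2/(2\tau).\tag{7}$$

**From ridge to flow.** For $\zeta\ne\zeta'$, the product $\Psi_\zeta\Psi_{\zeta'}$ is a linear combination of $\Psi_\zeta$ and $\Psi_{\zeta'}$. The closed span of the $\Psi_\zeta$, $\zeta>0$, is therefore an algebra, and it equals $C_0([0,\infty))$ by Stone–Weierstrass. A limit proved for every filter $\Psi_\zeta$ thus transfers to $x\mapsto e^{-sx}$, $s>0$, by uniform approximation.

**Splitting the kernel.** For a scale mixture and $\theta>0$, write $K=K^<+K^>$ according to $t<\theta$ or $t\ge\theta$. Split $B$ and $G$ accordingly. Put $M(\theta)=\int_{t<\theta}t\,\rho(dt)$. By (1),
$$\int(1-e^{-t/\theta})\,\rho(dt)=\kappa(0)-\kappa(\sqrt{2/\theta})\le C\theta^{-\nu/2}.$$
Therefore
$$\bar\rho(\theta)\le C\theta^{-\nu/2},\qquad M(\theta)\le C\theta^{1-\nu/2}.\tag{8}$$

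In the space of $K^<$, we have $\|K^<_u-K^<_{u'}\|^2\le M(\theta)|u-u'|^2$. Functions of unit norm are thus $\sqrt{M(\theta)}$-Lipschitz. By the Gaussian Poincaré inequality, their variance under $\mathcal N(x,\sigma^2I_d)$ is at most $\sigma^2M(\theta)$. By duality, for every $x$ and every odd field $r$,
$$\big\|\mathbb E_z[r(z)K^<_{x+\sigma z}]\big\|_{K^<}^2\le\sigma^2M(\theta)\|r\|^2.\tag{9}$$
In particular, $\|B^<\|\le\sigma^2M(\theta)$.

**Interaction between points.** Let $\Xi=G^>-B^>$, acting on single odd fields. Suppose the $x_i$ are i.i.d., and put
$$m(\theta)=P\sup_u\mathbb E\,e^{-\theta|x_1-u|^2/2}.$$
Then, for a deterministic odd field with $\|r\|\le1$,
$$\mathbb E\|\Xi r\|^2\le\bar\rho(\theta)^2\big(m(\theta)+m(\theta)^2\big).\tag{10}$$
Indeed, $0\le K^>(u,u')\le\bar\rho(\theta)e^{-\theta|u-u'|^2/2}$ and $\mathbb E|r(z')|\le\sqrt d$. Given $x_i$ and $z$, the $P-1$ terms of $(\Xi r)_i(z)$ are independent. Each has length at most $\bar\rho(\theta)\sqrt d$ and mean length at most $\bar\rho(\theta)\sqrt d\,m(\theta)/P$. Expanding the square gives (10).

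## Appendix B. Rough kernels

### B.1 Comparison with a single point

**Proposition 4.** *Let $K$ be a scale mixture, and let the $x_i$ be i.i.d. with Fisher information $\mathcal I<\infty$. For all $d,P\geq1$ and $\sigma,\lambda,\theta>0$,*
$$\mathbb E\|\Psi_\lambda(G)y-\Psi_\lambda(B)y\|^2\le4\delta_-+2\delta_+,$$
*where*
$$\delta_-=\Big(1+\frac{\kappa(0)}\lambda\Big)\frac{\sigma^2\mathcal I}{d},\qquad \delta_+=\frac{\sigma^2M(\theta)}\lambda+\chi+\chi^2,\qquad \chi=\frac{\bar\rho(\theta)}\lambda\sqrt{m(\theta)+m(\theta)^2}.$$

*Proof.* **Trial field.** Put $r^>=\Psi_\lambda(B^>)y$ and $e=\lambda^{-1}\Xi r^>$, and take
$$f=\lambda^{-1}\sum_j\mathbb E_z\big[r^>(z)K^>_{x_j+\sigma z}\big].$$
Then $Sf=\lambda^{-1}G^>r^>=y-r^>+e$ and $\frac\lambda P\|f\|_{K^>}^2=\langle r^>,Sf\rangle$. By (3) and (5),
$$V(\lambda)\le\langle r^>,y\rangle+\|e\|^2-\langle r^>,e\rangle.$$
The resolvent identity gives $\langle r^>,y\rangle-V_1(\lambda)=\lambda^{-1}\langle r^>,B^<\Psi_\lambda(B)y\rangle$. With (9), we obtain
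$$V(\lambda)\le V_1(\lambda)+\sigma^2M(\theta)/\lambda+\|e\|+\|e\|^2.\tag{11}$$
By (10), $\mathbb EV(\lambda)\le V_1(\lambda)+\delta_+$.

**Trial residual.** Let $r_0(z)=z\,\phi(|z|)$ with $\phi\in C_c^\infty(0,\infty)$, and put
$$\psi(z)=e^{|z|^2/2}\int_{|z|}^\infty s\,\phi(s)e^{-s^2/2}ds.$$
Then $\psi$ is even, smooth and compactly supported, and $r_0=z\psi-\nabla\psi$. Gaussian integration by parts gives $\|r_0\|^2=\mathbb E\psi^2+d^{-1}\mathbb E|\nabla\psi|^2\ge\mathbb E\psi^2$. Define
$$r_i(z)=r_0(z)+\sigma\psi(z)\nabla\log q(x_i),\qquad U_i=\mathbb E_z\big[r_i(z)K_{x_i+\sigma z}\big].$$

For scalar $f\in\mathcal H$, put $\tilde f(x)=\mathbb E_z[\psi(z)f(x+\sigma z)]$. This function and its gradient are bounded, and
$$\mathbb E_z[r_i(z)f(x_i+\sigma z)]=\sigma\big(\nabla\tilde f+\tilde f\,\nabla\log q\big)(x_i).$$
The mean of the right side is $\sigma\int\nabla(q\tilde f)=0$. So the $U_i$ are independent and centered.

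Now $\langle r,Gr\rangle=P^{-1}\|\sum_iU_i\|_K^2$, and all cross terms between the odd field $r_0$ and the even function $\psi$ vanish. Hence
$$\mathbb E\langle r,Gr\rangle=\mathbb E\|U_1\|_K^2\le\langle r_0,Br_0\rangle+\kappa(0)\frac{\sigma^2\mathcal I}d\|r_0\|^2.$$
Likewise, $r-r_0$ is orthogonal to $r_0$ and $y$, and $\mathbb E\|r-r_0\|^2\le\sigma^2\mathcal I\|r_0\|^2/d$. It follows that $\mathbb ED(r)\ge D_1(r_0)-\delta_-\|r_0\|^2$. By (6),
$$\mathbb E\|\Psi_\lambda(G)y-r_0\|^2\le2\big(V_1(\lambda)+\delta_+-D_1(r_0)\big)+4\delta_-\|r_0\|^2.$$
The field $\Psi_\lambda(B)y$ is $O(d)$-equivariant, so it is a norm limit of such fields $r_0$. Passing to this limit proves the claim. ∎

### B.2 Proof of Theorem 1

**The one-point limit.** On odd fields, $B$ has kernel $\kappa(\sigma|z-z'|)-\kappa(0)$. By (1) and dominated convergence, $B/(C_K\sigma^\nu)\to A$ in Hilbert–Schmidt norm.

For $0<\nu<2$, we have $|u|^\nu=c\int(1-\cos\omega\cdot u)|\omega|^{-d-\nu}d\omega$ with $c>0$. Thus, for odd $r\ne0$,
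$$\langle r,Ar\rangle=\frac cd\int\big|\mathbb E[r(z)e^{i\omega\cdot z}]\big|^2|\omega|^{-d-\nu}d\omega>0.$$

Fix $\zeta,\delta>0$, and take $\lambda=\zeta C_K\sigma^\nu$ and $\theta=\delta/\sigma^2$. We show in both cases that
$$\|\Psi_\lambda(G)y-\Psi_\lambda(B)y\|\to0.\tag{12}$$

**Case (b).** We have $\delta_-=O(\sigma^{2-\nu})$. By (8), $\sigma^2M(\theta)/\lambda\le C\delta^{1-\nu/2}$ and $\bar\rho(\theta)/\lambda\le C\delta^{-\nu/2}$. Also $m(\theta)\le P\|q\|_\infty(2\pi\sigma^2/\delta)^{d/2}\to0$. Apply Proposition 4, let $\sigma\to0$, and then let $\delta\to0$. This gives (12) in mean square.

**Case (a).** By Bochner's theorem, $K(u,u')=\int\cos(\omega\cdot(u-u'))\,\Sigma(d\omega)$ for a finite rotation-invariant measure $\Sigma$. Split $K$ at $|\omega|^2=\theta$, and define $M$ and $\bar\rho$ using $t=|\omega|^2$.

Averaging $\kappa(0)-\kappa(|u|)\le C|u|^\nu$ over $u\sim\mathcal N(0,2I_d/\theta)$ gives (8) again. The proofs of (9) and (11) are unchanged.

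Let $j_d(|u|)$ be the Fourier transform of the uniform law on the unit sphere. It tends to zero at infinity because $d\ge2$. We have
$$|K^>(u,u')|\le\bar\rho(\theta)\sup_{s\ge\sqrt\theta|u-u'|}|j_d(s)|.$$
Since the points are distinct, dominated convergence gives $\|\Xi\|=o(\sigma^\nu)$.

Put $r_0=\Psi_\lambda(B)y$. By (9) and Cauchy–Schwarz, $|\langle r_0,(G^<-B^<)r_0\rangle|\le P\sigma^2M(\theta)$. Therefore
$$D(r_0)\ge V_1(\lambda)-CP\delta^{1-\nu/2}-o(1).$$
Combine this with (6) and (11), and let $\delta\to0$. This proves (12).

**The flow.** By (12), $\|\Psi_\zeta(G/(C_K\sigma^\nu))y-\Psi_\zeta(A)y\|\to0$ for every $\zeta>0$. The same then holds for the filter $e^{-sx}$. By (4), this proves the statement about $\hat g_\tau$ and the convergence of the loss at each $s$. The convergence is uniform because $\mathcal L$ is monotone and $F_{d,\nu}$ decreases continuously from $1$ to $0$. Strict monotonicity gives the limit of $\tau_{\rm mem}$.

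**Necessity of $P\sigma^d\to0$.** Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$, and let $u=x_1+\sigma z$. The floor $\mathcal L_{\min}$ is $(d\sigma^2)^{-1}$ times the mean posterior variance of the training point given its noisy version. Writing this variance with two posterior samples gives
$$\mathbb E\mathcal L_{\min}=\frac{P-1}{2d\sigma^2}\,\mathbb E\,\frac{|x_1-x_2|^2\varphi_\sigma(u-x_2)}{\sum_j\varphi_\sigma(u-x_j)}\ge\frac{P-1}{2d\sigma^2}\cdot\frac{\mathbb E\big[|x_1-x_2|^2\varphi_{\sqrt2\sigma}(x_1-x_2)\big]}{2(2\pi\sigma^2)^{-d/2}+P\|q\|_\infty}.$$
Here we applied Jensen's inequality in $x_3,\dots,x_P$.

The density of $x_1-x_2$ is bounded and continuous, so the last expectation is asymptotic to $2d\sigma^2\int q^2$. If $P\sigma^d$ stays away from zero along a subsequence, so does $\mathbb E\mathcal L_{\min}$. But (2) forces $\mathcal L_{\min}\to0$ in probability, and hence in mean. ∎

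## Appendix C. Smooth kernels

Put $h=P^{-1/d}$, so that $\sigma/h\to0$. Since $\nu=2$, monotone convergence gives $\int t\,\rho(dt)=2C_K$. Hence $K$ is $C^2$, and first derivatives at a point are bounded functionals on $\mathcal H$. Let $q$ be the density of the data. Constants in this appendix do not depend on $P$ or $\sigma$.

### C.1 Lower bound

**Good cubes.** Fix an integer $n>d/2$ and a small $\delta>0$. Choose disjoint closed balls $O_1,\dots,O_N$ in $(0,1)^d$, with $N=\binom{n+d}d$, such that any choice of one node per ball determines a unique interpolating polynomial of degree at most $n$. Small balls around one such set of nodes suffice. By compactness, the interpolation operators are uniformly bounded.

Tile $\mathbb R^d$ by cubes of side $Lh$, each carrying rescaled copies of these balls. Call a cube *good* if it holds at most $n_0$ training points, with at least one in each ball. Lebesgue's differentiation theorem, dominated convergence and Markov's inequality give
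$$\limsup\mathbb P(x_1\text{ is not in a good cube})\le\sum_{j}\mathbb E\,e^{-q(x_1)L^d|O_j|}+\frac{L^d\|q\|_\infty}{n_0}.$$
Choose $L$, and then $n_0$, to make this less than $\delta^2$. For large $P$, with probability at least $1-\delta$, at most $\delta P$ points lie outside good cubes. We work on this event.

**Slopes are nearly determined by values.** In a good cube $Q$, pick one training point per ball, and let $\pi_Q\phi$ be the interpolant of a function $\phi$ at these nodes. For each coordinate $a$, define
$$\Delta_{Q,a}\phi=\sum_{x_i\in Q}\partial_a(\phi-\pi_Q\phi)(x_i).$$
Then $|\Delta_{Q,a}\phi|\le C\sup_Q(|\nabla\phi|+|\phi|/h)$. This functional vanishes on polynomials of degree at most $n$, so Taylor's theorem also gives $|\Delta_{Q,a}\phi|\le Ch^n\sup_Q|\nabla^{n+1}\phi|$.

Derivatives of order $j$ of $k_t(u,u')=e^{-t|u-u'|^2/2}$ are bounded by $Ct^{j/2}e^{-t|u-u'|^2/4}$. Apply the first estimate in both variables when $th^2\ge1$, and the second otherwise. This gives
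$$|(\Delta_{Q,a}\otimes\Delta_{Q',a})k_t|\le Ct\min(1,th^2)^n\,e^{-t\operatorname{dist}(Q,Q')^2/4}.$$
For $t>0$, the exponentials sum over $Q'$ to at most $C\min(1,th^2)^{-d/2}$. The value $t=0$ contributes nothing. There are at most $P$ good cubes, so integration against $\rho$ yields
$$\Big\|\sum_{Q\text{ good}}\Delta_{Q,a}\Big\|_{\mathcal H^*}^2\le CPJ,\qquad J:=\int t\min(1,th^2)^{n-d/2}\rho(dt).\tag{13}$$

**Consequence for the flow.** Let $\bar f(x)=\mathbb E_zf_\tau(x+\sigma z)$. Translation invariance, Jensen's inequality and (4) give
$$\|\bar f\|_K^2\le\tau,\qquad \frac1{Pd}\sum_j|\bar f(x_j)|^2\le1.$$
Moreover, $\mathbb E_z[z\cdot f_\tau(x_i+\sigma z)]=\sigma\sum_a\partial_a\bar f_a(x_i)$.

Points outside good cubes contribute at most $\sqrt\delta$ to $\langle y,Sf_\tau\rangle$, by Cauchy–Schwarz. In each good cube, split $\bar f_a$ into its interpolant and the remainder. The derivative of the interpolant is at most $C/h$ times the sum of $|\bar f_a|$ over the nodes, so the interpolants contribute at most $C\sigma/h$ in total. The remainders are controlled by (13). Hence
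$$\mathcal L(\tau)\ge1-2\langle y,Sf_\tau\rangle\ge1-2\sqrt\delta-C\sigma/h-C\sigma\sqrt{J\tau/P}.$$
For small $\delta$ and large $P$, it follows that $\tau_{\rm mem}(\varepsilon)\ge cP/(\sigma^2J)$ with probability at least $1-\delta$.

By dominated convergence, $J\to0$. For the Gaussian kernel, $J=O(h^{2n-d})$ with $n$ arbitrary. This proves Theorem 2(a). Under the hypothesis of (b), take $n>(d+\beta)/2$. A dyadic decomposition in $t$ gives $J\le Ch^{\beta-2}$, which is the required lower bound.

### C.2 Upper bound

Under the hypothesis of (b), there is $L$ such that $\rho([\theta,L\theta))\ge c\theta^{-\beta/2}$ for all large $\theta$. The spectral density of $K$ therefore satisfies
$$\int_{t>0}(2\pi t)^{-d/2}e^{-|\omega|^2/(2t)}\rho(dt)\ge c(1+|\omega|)^{-d-\beta}.$$
Thus $\|f\|_K\le C\|f\|_{H^{(d+\beta)/2}}$, where $H^s$ is the Sobolev space.

Let $b=\delta h$. Call $x_i$ *isolated* if no other training point lies within distance $4b$. The expected fraction of non-isolated points is at most $C\delta^d$. Take a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Put
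$$f(u)=\sigma^{-1}\sum_{x_i\text{ isolated}}(u-x_i)\,\phi\big((u-x_i)/b\big).$$
The summands have disjoint supports. Hence $\|f\|_{H^s}^2\le CP\sigma^{-2}b^{2+d-2s}$ for integers $s\ge0$, and for real $s\ge0$ by interpolation. In particular, $\|f\|_K^2\le CP\sigma^{-2}b^{2-\beta}$.

If $|z|\le b/\sigma$, then $f(x_i+\sigma z)$ equals $z$ for isolated points and $0$ for the others. If $|z|>b/\sigma$, its length is at most $2|z|$. Since $b/\sigma\to\infty$, the error $\|y-Sf\|^2$ is at most the fraction of non-isolated points plus $o(1)$.

By (7) and Markov's inequality, $\tau_{\rm mem}(\varepsilon)\le C_{\delta,\varepsilon}P\sigma^{-2}h^{2-\beta}$ with probability at least $1-C\delta^d/\varepsilon$ for large $P$. This completes the proof of Theorem 2. ∎

## Appendix D. High dimension

Put $\Lambda=\Lambda_{\rm loc}+\Lambda_{\rm col}$. It suffices to argue along subsequences. We may therefore assume that $1+v\to R^2$ and that one of the following holds:

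- **(I)** $v^{\nu/2}/d=o(v)$.
- **(II)** $v^{1-\nu/2}=O(1/d)$. In this case $\nu<2$ and $v=O(1/d)$.

Let $\alpha=\alpha_k(R^2-1)>0$. Then $\Lambda_{\rm col}\sim\alpha v$, $\Lambda_{\rm loc}\asymp v^{\nu/2}/d$, and $\Lambda$ is bounded. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. Since $P$ is polynomial in $d$, we have $\max_i\big||x_i|-1\big|=o(1)$.

### D.1 Concentration estimates

**Covariance operators.** We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.3.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $X_i$ be independent, centered and self-adjoint, with $\|X_i\|\le L$ and $\sum_i\mathbb EX_i^2\preceq\mathsf V$. Then, for $s\ge\|\mathsf V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|>s\Big)\le8\,\frac{\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{s^2/2}{\|\mathsf V\|+Ls/3}\Big).$$

It has the following standard consequence. Let $C_1,\dots,C_P$ be i.i.d. positive operators of trace at most $c_0$, with mean $\bar C$ and average $\hat C$. Put $\lambda_P=52c_0\log P/P$. With probability tending to one,
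$$\bar C\preceq2\hat C+\lambda_P,\qquad \hat C\preceq2\bar C+\lambda_P.\tag{14}$$
To see this, let $Y_i=(\bar C+\lambda_P)^{-1/2}C_i(\bar C+\lambda_P)^{-1/2}$ and $X_i=(Y_i-\mathbb EY_i)/P$. Take $L=1/(52\log P)$ and $\mathsf V=L(\mathbb EY_1+\Pi_0)$, where $\Pi_0$ is any rank-one projection. Then $L\le\|\mathsf V\|\le2L$ and $\operatorname{tr}\mathsf V\le L(P+1)$. With $s=1/2$, the failure probability is at most $8(P+1)P^{-3}$.

**Harmonic Gram matrices.** Let $\Phi_\ell(u)$ be the orthogonal projection of $u^{\otimes\ell}$ onto symmetric traceless tensors. Let $\Gamma_\ell$ be the matrix with entries $\langle\Phi_\ell(x_i),\Phi_\ell(x_j)\rangle$. For fixed $\ell$,
$$\|\Gamma_\ell\|=O(P/d^\ell+\log P),\qquad \|\Gamma_\ell-I_P\|=o(1)\ \text{ if }\ell>k.\tag{15}$$

For the first bound, apply (14) to $\Phi_\ell(x_i/|x_i|)^{\otimes2}$. By rotation invariance, its mean is a multiple of the identity on a space of dimension $\asymp d^\ell$.

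For the second, note that unit vectors satisfy $\langle\Phi_\ell(e),\Phi_\ell(e')\rangle=c_{\ell,d}\,Q_\ell(e\cdot e')$. Here $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$, and $c_{\ell,d}=\prod_{j=0}^{\ell-1}\frac{d-2+j}{d-2+2j}\to1$. Ghorbani et al. (2021, Proposition 3) prove that $\mathbb E\|(Q_\ell(e_i\cdot e_j))_{ij}-I_P\|\to0$ for i.i.d. uniform unit vectors, provided $P\le d^\ell e^{-A_d\sqrt{\log d}}$ for some $A_d\to\infty$. This condition holds for $\ell>k$.

### D.2 The local route

**Lemma 5.** *In both cases, $\langle y,By\rangle=\Lambda_{\rm loc}+o(\Lambda)$. In case (II), with $\theta=v^{-1/2}$, there is a field such that*
$$\|y-Sf^{\rm loc}\|=o(1),\qquad \|f^{\rm loc}\|_{K^>}^2=(1+o(1))P/\Lambda_{\rm loc}.$$

*Proof.* A Gaussian integral gives $(By)(z)=\xi(z)z$, where
$$\xi(z)=\int\frac{t\sigma^2}{(1+t\sigma^2)^{d/2+1}}\exp\Big(-\frac{t\sigma^2|z|^2}{2(1+t\sigma^2)}\Big)\rho(dt).$$
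Both this integrand and $t\sigma^2e^{-tv}$ are at most $\frac2d\min(tv,1)$. By (8), $0\le\xi\le Cv^{\nu/2}/d$. This settles case (I).

Consider case (II). By (8), the range $tv\notin[1/L,L]$ contributes at most $C(L^{\nu/2-1}+L^{-\nu/2})v^{\nu/2}/d$ to the integral of either function. On the remaining range, their ratio tends to $1$ uniformly whenever $|z|^2/d\to1$.

The function $v\mapsto\kappa(\sqrt{2v})=\int e^{-tv}\rho(dt)$ is convex, so its expansion (1) may be differentiated. This gives
$$\sigma^2\int te^{-tv}\rho(dt)\sim\sigma^2\nu C_K(2v)^{\nu/2-1}=\Lambda_{\rm loc}.$$
Letting $L\to\infty$ after $d$, we find that $\xi(z)/\Lambda_{\rm loc}$ tends to $1$ in probability. It is bounded, so $\|By/\Lambda_{\rm loc}-y\|\to0$. Since $\theta v\to0$, the same holds for $B^>$.

Take $f^{\rm loc}=\Lambda_{\rm loc}^{-1}\sum_j\mathbb E_z[zK^>_{x_j+\sigma z}]$. Then
$$Sf^{\rm loc}=(B^>y+\Xi y)/\Lambda_{\rm loc},\qquad \|f^{\rm loc}\|_{K^>}^2=P\langle y,Sf^{\rm loc}\rangle/\Lambda_{\rm loc}.$$
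Here $m(\theta)=P(1+\theta/d)^{-d/2}$, $\theta\ge c\sqrt d$ and $1/\Lambda_{\rm loc}\le Cd\theta^2$. Therefore
$$m(\theta)/\Lambda_{\rm loc}^2\le CPd^6(1+\theta/d)^{4-d/2}\to0.$$
By (10), $\|\Xi y\|=o(\Lambda_{\rm loc})$, and the lemma follows. ∎

### D.3 The collective route

Fix $n>k$ with $\rho((0,n])>0$. Let $K^{(n)}$ be the part of $K$ with $t\le n$. For $1\le\ell\le n$, define
$$b_\ell=\int_{[0,n]}\frac{t^\ell}{\ell!}e^{-tR^2}\rho(dt),\qquad w_\ell(u)=\frac1{b_\ell}\int_{[0,n]}\frac{t^\ell}{\ell!}e^{-t(|u|^2+R^2)/2}\rho(dt).$$
Each $w_\ell$ is a bounded Lipschitz function of $|u|^2$, equal to $1$ when $|u|=R$. Put $b=\sum_{k<\ell\le n}b_\ell$, which tends to $\alpha$ as $n\to\infty$.

Expanding $e^{tu\cdot u'}$ gives $K^{(n)}(u,u')=\sum_\ell N_\ell(u,u')(u\cdot u')^\ell$, with
$$N_\ell(u,u')=\int_{[0,n]}\frac{t^\ell}{\ell!}e^{-t(|u|^2+|u'|^2)/2}\rho(dt).$$
By Cauchy–Schwarz, $N_\ell-b_\ell\,w_\ell\otimes w_\ell$ is positive definite. By the Schur product theorem, $K^{(n)}$ then dominates the kernel with features $\sqrt{b_\ell}\,w_\ell(u)u^{\otimes\ell}$. Hence, for $\mathbb R^d$-valued tensors $Z_\ell$ with Frobenius norms $|Z_\ell|$,
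$$\Big\|\sum_{\ell=1}^n w_\ell(u)\,Z_\ell[u^{\otimes\ell}]\Big\|_{K^{(n)}}^2\le\frac1d\sum_{\ell=1}^n\frac{|Z_\ell|^2}{b_\ell}.\tag{16}$$

**Lemma 6.** *There is a field such that $\|y-Sf^{\rm col}\|=o(1)$ and $\|f^{\rm col}\|_{K^{(n)}}^2\le(1+o(1))P/(bv)$.*

*Proof.* All sums over $\ell$ run over $k<\ell\le n$. Let $w_{\ell i}$ be the value of $w_\ell$ at $|u|^2=|x_i|^2+v$. It is $1+o(1)$, uniformly in $i$. By (15), the matrix
$$\Gamma_{ij}=\sum_\ell b_\ell w_{\ell i}w_{\ell j}(\Gamma_\ell)_{ij}$$
satisfies $\|\Gamma-bI_P\|=o(1)$. With probability tending to one, we can therefore solve $\sum_j\Gamma_{ij}\gamma_j=w_{1i}x_i$ for vectors $\gamma_j\in\mathbb R^d$. Set
$$Z_\ell=b_\ell\sum_jw_{\ell j}\,\gamma_j\otimes\Phi_\ell(x_j),\qquad H_\ell(u)=Z_\ell[u^{\otimes\ell}],$$
$$f^{\rm col}(u)=\frac1\sigma\Big(w_1(u)u-\sum_\ell w_\ell(u)H_\ell(u)\Big).$$
Then $\sum_\ell|Z_\ell|^2/b_\ell=\sum_{ij}\Gamma_{ij}\,\gamma_i\cdot\gamma_j=(1+o(1))P/b$. The linear term adds $d/b_1=o(P)$ to this sum. The norm bound follows from (16).

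By construction, $\sum_\ell w_{\ell i}H_\ell(x_i)=w_{1i}x_i$. At $u=x_i+\sigma z$, this gives
$$\begin{aligned}f^{\rm col}(u)-z={}&(w_1(u)-1)z+\frac{w_1(u)-w_{1i}}\sigma x_i\\&-\sum_\ell\frac{w_\ell(u)-w_{\ell i}}\sigma H_\ell(x_i)-\sum_\ell w_\ell(u)\frac{H_\ell(u)-H_\ell(x_i)}\sigma.\end{aligned}$$
The first term has norm $o(1)$, because $|u|\to R$ in probability.

Given $x_i$, the variable $|u|^2$ has mean $|x_i|^2+v$ and variance $4\sigma^2|x_i|^2+2d\sigma^4=O(\sigma^2)$. Hence $\mathbb E_z(w_\ell(u)-w_{\ell i})^2=O(\sigma^2)$, and likewise for $w_1$. Also $\sum_i|H_\ell(x_i)|^2\le\|\Gamma_\ell\||Z_\ell|^2=O(P)$. The second and third terms thus have squared norm $O(1/d)$.

For the last term, expand
$$H_\ell(u)-H_\ell(x_i)=\sum_{p=1}^\ell\binom\ell p\sigma^p\,Z_\ell[x_i^{\otimes(\ell-p)},z^{\otimes p}].$$
Since $Z_\ell$ is symmetric and traceless in its $\ell$ input slots, Wick's formula gives
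$$\sum_i\mathbb E_z\big|Z_\ell[x_i^{\otimes(\ell-p)},z^{\otimes p}]\big|^2=p!\sum_i\big|Z_\ell[\Phi_{\ell-p}(x_i),\,\cdot\,]\big|^2\le p!\,\|\Gamma_{\ell-p}\|\,|Z_\ell|^2.$$
By (15), the term $(\ell,p)$ has squared norm at most of order
$$\frac{\sigma^{2p-2}}d\Big(\frac P{d^{\ell-p}}+\log P\Big)=\frac{v^{p-1}P}{d^\ell}+\frac{\sigma^{2p-2}\log P}d.$$
This tends to zero because $\ell\ge k+1$. ∎

**Combining the routes.** In case (I), let $f^*=f^{\rm col}$. In case (II), let
$$f^*=\frac{\Lambda_{\rm loc}f^{\rm loc}+bv\,f^{\rm col}}{\Lambda_{\rm loc}+bv}.$$
The kernels $K^{(n)}$ and $K^>$ eventually use disjoint ranges of $t$, so (3) applies. Given $\epsilon>0$, taking $n$ large gives, in both cases,
$$\|y-Sf^*\|=o(1),\qquad \|f^*\|_K^2\le(1+\epsilon+o(1))P/\Lambda.\tag{17}$$

### D.4 There is no faster route

Define $r_i(z)=z-d\sigma x_i$. Then $\langle r,y\rangle=1$ and $\|r\|^2=R^2+o(1)$.

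**Lemma 7.** *There is a random variable $W\ge0$ with $\mathbb EW^2\le(1+o(1))\Lambda/P$ and the following property. For every constant $C$, uniformly over fields with $\|Sf\|\le1$ and $\|f\|_K^2\le CP/\Lambda$,*
$$\langle r,Sf\rangle\le W\|f\|_K+o(1).$$

*Proof.* Write $u=x+\sigma z$ and $\hat u=u/|u|$. We have $\langle r,Sf\rangle=P^{-1}\sum_i\mu_{x_i}(f)$, where
$$\mu_x(f)=d^{-1}\,\mathbb E_z[(z-d\sigma x)\cdot f(u)].$$
For $x\sim\mathcal N(0,I_d/d)$, the jointly Gaussian vectors $z-d\sigma x$ and $u$ are uncorrelated, hence independent. Thus $\mathbb E_x\mu_x=0$.

*Low degrees.* Let $\bar p$ be the law of $u$, and put $\|f\|_{\bar p}^2=d^{-1}\int|f|^2d\bar p$. Let $\Pi$ project a function onto spherical harmonics of degree at most $k$ on every sphere centered at the origin. It is a sum of isotypic projections for the unitary action of $O(d)$, so it is an orthogonal projection on $\mathcal H$. With $\varrho$ an independent copy of $|u|$, put
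$$\eta_x(f)=-\sigma\,x\cdot\mathbb E_{z,\varrho}[(\Pi f)(\varrho\hat u)].$$
Let $N=O(d^k)$ be the dimension of these harmonics. The addition theorem gives $|\mathbb E_\varrho(\Pi f_a)(\varrho e)|\le\sqrt N\|f_a\|_{L^2(\bar p)}$ for every unit vector $e$. Hence
$$|\eta_x(f)|\le\sqrt{vN}\,|x|\,\|f\|_{\bar p}.\tag{18}$$

*The remainder.* We have $(\mu_x-\eta_x)(f)=d^{-1}\sum_a\langle\phi_{x,a}-d\sigma x_a\omega_x,f_a\rangle_{\mathcal H}$, where $x_a$ is the $a$-th coordinate of $x$ and
$$\phi_{x,a}=\mathbb E_z[z_aK_u],\qquad \omega_x=\mathbb E_zK_u-\Pi\,\mathbb E_{z,\varrho}K_{\varrho\hat u}.$$
By isotropy, the $\phi_{x,a}$ are orthogonal, with squared norm $\langle y,By\rangle$. The cross term in the squared dual norm of $\mu_x-\eta_x$ is therefore at most $2\sigma|x|\langle y,By\rangle^{1/2}\|\omega_x\|_{\mathcal H}$. It follows that this squared dual norm is at most
$$(1+d^{-1/2})\big(\langle y,By\rangle+v|x|^2\|\omega_x\|_{\mathcal H}^2\big).\tag{19}$$

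The map $u\mapsto K_u$ is bounded and uniformly continuous, uniformly in $d$. Both $|u|$ and $\varrho$ tend to $R$. Hence $\omega_x=(1-\Pi)\mathbb E_zK_{R\hat u}+o(1)$ in $\mathcal H$. For unit vectors $e,e'$,
$$K(Re,Re')=\sum_\ell a_\ell(R^2e\cdot e')^\ell,\qquad a_\ell=\int\frac{t^\ell}{\ell!}e^{-tR^2}\rho(dt).$$
Each $(e\cdot e')^\ell$ is a nonnegative combination of the projection kernels onto harmonics of degree at most $\ell$. So $1-\Pi$ removes the terms $\ell\le k$ and decreases the others in the positive definite order. With $u'=x+\sigma z'$,
$$\big\|(1-\Pi)\mathbb E_zK_{R\hat u}\big\|_{\mathcal H}^2\le\sum_{\ell>k}a_\ell\,\mathbb E_{z,z'}(R^2\hat u\cdot\hat u')^\ell.$$
Now $R^2\hat u\cdot\hat u'\to1$ in probability, and $\sum_\ell a_\ell R^{2\ell}=\kappa(0)$. By dominated convergence, the right side is $\alpha+o(1)$. Since $\|\omega_x\|_{\mathcal H}$ is bounded and $|x|^2\to1$ in mean, Lemma 5 shows that the mean of (19) is at most $(1+o(1))\Lambda$.

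*Averaging over the data.* Let $W$ be the norm, dual to $\|\cdot\|_K$, of the centered average of the $\mu_{x_i}-\eta_{x_i}$. Let $W'$ be the norm, dual to $\|\cdot\|_{\bar p}$, of the centered average of the $\eta_{x_i}$. The two centerings cancel because $\mathbb E_x\mu_x=0$. Therefore
$$\langle r,Sf\rangle\le W\|f\|_K+W'\|f\|_{\bar p}.$$
By independence, (18) and (19), we have $\mathbb EW^2\le(1+o(1))\Lambda/P$ and $\mathbb EW'^2\le vN/P$.

Apply (14) to the operators $\mathbb E_z[K_{x_i+\sigma z}\otimes K_{x_i+\sigma z}]$, which have trace $\kappa(0)$. It gives $\|f\|_{\bar p}^2\le2\|Sf\|^2+\lambda_P\|f\|_K^2$ for all $f$ at once. For the fields in the statement, this is $O(1+\log P/\Lambda)$. Since $v=O(\Lambda)$, we conclude that $W'^2\|f\|_{\bar p}^2=O(d^k\log P/P)=o(1)$. ∎

### D.5 Proof of Theorem 3

Fix $\zeta>0$. Put $\lambda=\zeta\Lambda/R^2$ and $c=\zeta/((1+\zeta)R^2)$. We show that $V(\lambda)\to c$ in probability.

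**Upper bound.** Let $f^{\rm pop}(u)=d\sigma R^{-2}w_1(u)u$. By (16), $\|f^{\rm pop}\|_K^2=O(d)=o(P/\Lambda)$. Direct substitution gives $\|y-Sf^{\rm pop}-r/R^2\|=o(1)$.

Insert $f=(f^*+\zeta f^{\rm pop})/(1+\zeta)$ in (5). Since $\epsilon$ is arbitrary in (17),
$$V(\lambda)\le\frac{\zeta^2}{(1+\zeta)^2R^2}+\frac{\zeta}{(1+\zeta)^2R^2}+o(1)=c+o(1).$$

**Lower bound.** The minimizer $f$ of (5) satisfies $\|Sf\|\le1$ and $\|f\|_K^2\le P/\lambda$. By Lemma 7,
$$\begin{aligned}V(\lambda)&\ge2c\langle r,y-Sf\rangle-c^2\|r\|^2+\frac\lambda P\|f\|_K^2\\&\ge2c-c^2R^2-\frac{c^2PW^2}\lambda-o(1).\end{aligned}$$
Since $V\ge0$ and $2c-c^2R^2\le1$, the error term may be truncated to $[0,1]$, and then its mean tends to zero. Hence
$$\liminf\mathbb EV(\lambda)\ge2c-c^2R^2(1+1/\zeta)=c.$$
Together with $V\le1$ and the upper bound, this gives $V(\lambda)\to c$ in probability.

**The flow.** We have shown that $\langle y,\Psi_\zeta(R^2G/\Lambda)y\rangle\to R^{-2}\Psi_\zeta(1)$ for every $\zeta>0$. Transferring this to the filter $e^{-2sx}$ gives
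$$\mathcal L(sR^2P/\Lambda)\to R^{-2}e^{-2s}\qquad(s>0).$$
Finally, (7) with $f^{\rm pop}$ gives $\mathcal L(d\log d)\le R^{-2}+o(1)$. Since $\mathcal L$ is monotone, the convergence is uniform over $\tau\ge d\log d$. Replacing $R^2$ by $1+v$ changes the limiting curve by $o(1)$, uniformly in $\tau$. ∎
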